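# How Many Regressors Does It Take to Explain a Linear Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression can fit a data generating process perfectly and still guarantee a decision maker almost none of the gains from targeting. We determine how many regressors such a guarantee takes. Suppose $K$ covariates are uniform on a ball and outcomes depend on a few unknown indices. The best affine explanation of size $n$ is asymptotically worth exactly as much as the best policy whose frequencies in those indices are at most $(2/\pi)\log n$. With a linear treatment effect, securing half the gains takes $\exp((0.690\ldots+o(1))\sqrt K)$ regressors. With an unrestricted covariate distribution, minimax regret is asymptotic to $\pi\beta/\log n$, where $\beta$ is Bernstein's constant. Random polynomials attain these bounds. Full polynomial regressions and subgroup means fall far short of the first.

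JEL classification: C21, C44, D81

Keywords: explanations, least squares, targeting, band-limited functions

## 1 Introduction

A policymaker is shown a regression of a program's effect on a hundred individual characteristics. As it happens, the effect is exactly linear in them, so the regression is correct. But she does not know this, and will adopt an eligibility rule only if the report guarantees its payoff. How much more must she be told before she can target the program well?

We pose this question in the framework of Yang, Yoder and Zentefis (2026), henceforth YYZ. There, a decision maker (DM) judges a policy by its worst payoff over all data generating processes (DGPs) that could have produced the report she sees. YYZ show that least squares, augmented with the second moments of the regressors, identifies the payoffs of the policies in the span of the regressors. They also show that polynomial regressions approach the first best as their degree grows. They do not ask how long an explanation has to be, or which regressors are best.

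We answer both questions, with exact constants, when the number $K$ of covariates is large and outcomes depend on a few unknown linear indices. Our main result is that an explanation of size $n$ buys a *bandwidth* of $(2/\pi)\log n$ (Theorem 1). No explainer that is affine in outcomes guarantees more than the best policy with frequencies below this level. A regression on random polynomials guarantees that much, for every number of actions and every Lipschitz link between indices and outcomes. In particular, affine explanations of size $e^{o(\sqrt K)}$ are asymptotically no better than the mean (Corollary 1).

For a linear treatment effect the answer is explicit (Theorem 2). Half the gains from targeting require about $e^{0.690\sqrt K}$ regressors, even though all but $K$ of them receive a coefficient of zero. The zeros are what rule out the DGPs under which targeting would backfire. Familiar choices are much less efficient: full polynomial regressions need $e^{\Omega(\sqrt K\log K)}$ regressors, and tables of subgroup means need $e^{\Omega(K)}$ cells (Proposition 3).

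These results take the covariates to be uniform on a ball. If the regressors must instead work for every covariate distribution, the minimax regret on linear DGPs is asymptotic to $\pi\beta/\log n$ (Theorem 3). Here $\beta=0.2801\ldots$ is the constant from Bernstein's problem of approximating $|t|$ by polynomials.

**Outline** Section 2 sets up the problem. Section 3 treats uniform covariates and Section 4 arbitrary ones. Section 5 discusses the results, Section 6 relates them to earlier work, and Section 7 concludes. Proofs follow the references.

## 2 Setting

**Data Generating Processes** We use the targeted utilitarian problem of YYZ. There is a set $A$ of $M\ge2$ actions. The covariate space $\mathcal X$ is the closed Euclidean unit ball in $\mathbb R^K$. A DGP is a pair $f=(X,Y)$ of random vectors on $[0,1]$ with Lebesgue measure, where $X:[0,1]\to\mathcal X$ is continuous and onto and $Y:[0,1]\to\mathbb R^M$ is bounded and Borel. The set of all DGPs is $F$.

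**Policies** A policy is a Borel map $p:\mathcal X\to\Delta(A)$; we reserve $\pi$ for the number. Its payoff is $U(f,p):=\mathbb E[p(X)\cdot Y]$, and the first best is $\overline U(f):=\sup_pU(f,p)$.

**Explainers and Guarantees** An explainer $\Gamma$ maps $F$ to a finite-dimensional space. The *guarantee* of $p$ at $f$ is $\inf\{U(\hat f,p):\Gamma(\hat f)=\Gamma(f)\}$. We write $G_\Gamma(f)$ for the supremum of these guarantees over $p$.

An explainer is *affine of size at most $n$* if, for every $X$, the map $Y\mapsto\Gamma(X,Y)-\Gamma(X,0)$ is linear with rank at most $Mn$. It may choose which moments to report after seeing $X$, and information about $X$ alone is free.

The leading example is *augmented OLS* on an $n$-dimensional space $\hat\Phi\subset C(\mathcal X)$ containing the constants. It reports the least-squares fit of $Y$ and the Gram matrix of a basis of $\hat\Phi$. By Proposition 3 and Corollary 6 of YYZ, it satisfies

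$$G_\Gamma(f)=\max\{U(f,p):p\text{ is a policy with all coordinates in }\hat\Phi\}.\tag{1}$$

Other affine explainers face a similar constraint.

**Lemma 1.** *Let $\Gamma$ be affine of size at most $n$, and let $X$ have law $\nu$. For each action $a$ there is a subspace $V_a\subset L^\infty(\nu)$ of dimension at most $Mn$ such that every policy with a finite guarantee at some $(X,Y)$ has $p_a\in V_a$.*

**Index DGPs** Fix a covariate process $X^\circ$ that is uniformly distributed on $\mathcal X$. (Compose Hilbert's measure-preserving curve onto the cube with the quantile functions of spherical coordinates.) Fix $m\ge1$ and a Lipschitz *link* $y:\mathbb R^m\to\mathbb R^M$. A *frame* is a $K\times m$ matrix $\Theta$ with orthonormal columns, and it defines the DGP

$$f_\Theta:=\big(X^\circ,\ y(\sqrt K\,\Theta^\top X^\circ)\big).$$

As $K\to\infty$, the indices $\sqrt K\,\Theta^\top X^\circ$ converge in law to a standard Gaussian vector $Z$. The *value of size $n$* is

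$$W_y(n,K):=\sup_\Gamma\ \inf_\Theta\ G_\Gamma(f_\Theta),$$

where $\Gamma$ ranges over affine explainers of size at most $n$. Thus the explainer may be tailored to everything except $\Theta$. The DM still regards every element of $F$ as possible.

**Example 1 (Linear Treatment Effects).** Let $M=2$, $m=1$ and $y(z)=(z,-z)$, so that a frame is a unit vector $\theta$. Every untargeted policy earns zero, and the first best treats exactly when $\theta\cdot x>0$. We call $\inf_\theta G_\Gamma(f_\theta)/\overline U(f_\theta)$ the *share* of the gains from targeting secured by $\Gamma$. Let $S(n,K)$ be its supremum over affine explainers of size at most $n$.

**Asymptotics** Limits are taken as $K\to\infty$, with $M$, $m$ and $y$ fixed and $n=n_K$. Logarithms are natural. We set

$$\lambda:=\frac2\pi\log n,$$

and call $n$ *moderate* if $\log n/\log K\to\infty$ and $\log n/K\to0$.

## 3 Uniformly Distributed Covariates

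### 3.1 Size and Bandwidth

Let $\mathcal B_\sigma$ be the set of entire functions $g$ on $\mathbb C^m$ that are real on $\mathbb R^m$ and satisfy $|g(z)|\le e^{\sigma|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz and Phragmén–Lindelöf theorems, these are exactly the continuous functions $\mathbb R^m\to[-1,1]$ whose Fourier transforms are supported in the ball of radius $\sigma$. Let $\mathcal P_\sigma$ be the set of maps $\mathbb R^m\to\Delta(A)$ with coordinates in $\mathcal B_\sigma$, and define

$$\Psi_y(\sigma):=\max_{g\in\mathcal P_\sigma}\mathbb E[g(Z)\cdot y(Z)].$$

**Theorem 1 (Size Buys Bandwidth).** *If $\log n/\sqrt K\to c\in(0,\infty)$, then*

$$W_y(n,K)\to\Psi_y(2c/\pi).$$

*The limit is attained by augmented OLS on regressors that do not depend on $M$, $m$ or $y$.*

The theorem rests on two propositions. The first says that policies with finite guarantees cannot, on average over frames, respond sharply to the indices.

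Fix an explainer. A *selection* is a Borel map $\Theta\mapsto p^\Theta$ with finitely many values, each a policy with a finite guarantee at some $(X^\circ,Y)$. Draw $\Theta$ uniformly and independently of $X^\circ$, and put $\xi:=X^\circ/|X^\circ|$. The *profile* of the selection is

$$\bar p(t):=\mathbb E[p^\Theta(X^\circ)\mid\Theta^\top\xi=t],$$

extended by zero outside the unit ball.

**Proposition 1.** *Let $n$ be moderate. For each $K$, let $\bar p_K$ be the profile of a selection for an affine explainer of size at most $n$. Then every weak-∗ limit point in $L^\infty$ of the maps $z\mapsto\bar p_K(z/\lambda)$ lies in $\mathcal P_1$.*

Intuitively, Lemma 1 makes $p^\Theta_a(x)$ a bounded kernel of rank about $n$, so its trace norm is at most about $\sqrt n$. Its profile then nearly extends to the complex unit disk, bounded by about $\sqrt n$ there and by $1$ on the real diameter. The map $\operatorname{artanh}$ sends the disk to a strip of half-width $\pi/4$. Across that half-width, a wave of frequency $\lambda$ grows by the factor $e^{\pi\lambda/4}=\sqrt n$.

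The second proposition reverses this reasoning. For $t$ in the open unit ball of $\mathbb C^m$, let

$$h(t):=t\sum_{j\ge0}\frac{(t\cdot t)^j}{2j+1},$$

where the dot product is bilinear. When $m=1$, $h=\operatorname{artanh}$.

**Proposition 2.** *Let $n$ be moderate, and put $\ell:=\lambda-\sqrt{\lambda\log K}$ and $r:=1-1/\lambda$. For large $K$ there are spaces $\hat\Phi_K$ of polynomials, of dimension at most $n$ and containing the affine functions, with the following property. Given $M$ and $m$, for all large $K$, every $g\in\mathcal P_1$ and every frame $\Theta$, some policy $p$ with coordinates in $\hat\Phi_K$ satisfies*

$$\sup_{x\in\mathcal X}\big|p(x)-g\big(\ell\,h(r\Theta^\top x)\big)\big|\le1/K.$$

The target policy has a power series with terms of size at most about $\sqrt n$. With $n$ random polynomials, one can approximate all the relevant powers of linear functions to within about $1/\sqrt n$. The same square root appears in both propositions, which is why the constants match.

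**Corollary 1 (Short Explanations Are No Better Than the Mean).** *If $\log n=o(\sqrt K)$, then $W_y(n,K)\to\max_a\mathbb E[y_a(Z)]$, the value of the best untargeted policy.*

### 3.2 Linear Treatment Effects

In Example 1, we can compute the limit over most of the range of shares, and obtain sharp asymptotics at both ends.

**Theorem 2 (The Price of Targeting).** *Let $n$ be moderate.*

*(i) If $\log n/\sqrt K\to0$, then $\displaystyle S(n,K)\sim\sqrt{\frac2\pi}\,\frac{\log n}{\sqrt K}$.*

*(ii) If $\log n/\sqrt K\to c\in(0,2\pi/5]$, then $\displaystyle S(n,K)\to\sqrt{\frac2\pi}\;c\,e^{-2c^2/\pi^2}$.*

*(iii) If $\log n/\sqrt K\to\infty$, then $\displaystyle 1-S(n,K)\sim\frac{\pi^4}{12}\,\frac K{(\log n)^2}$.*

Part (ii) covers shares up to about $0.73$, and its limit equals one half at $c=0.690\ldots$. For larger finite $c$, the limit is given by Theorem 1.

**Example 1 revisited.** In the range of part (ii), an asymptotically optimal policy treats a person whose standardized effect is $z$ with probability $\frac12(1+\sin(2cz/\pi))$. This is not monotone in $z$. The policymaker accepts mistakes on the few people with extreme effects in exchange for a steeper response among the many near the margin.

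### 3.3 Familiar Regressors

**Proposition 3.** *In Example 1:*

*(i) Augmented OLS on the affine functions secures a share asymptotic to $\sqrt{\pi/(2K)}$.*

*(ii) Augmented OLS on all polynomials of degree at most $d$ secures a share $O(d/\sqrt K)$. A fixed positive share therefore takes $e^{\Omega(\sqrt K\log K)}$ regressors.*

*(iii) Reporting the probability and mean outcomes of each cell of a Borel partition with $n$ cells secures a share of at most $\sqrt{2\log n/K}$.*

The regression in part (i) recovers the outcome function exactly. With a hundred covariates, it secures about 12 percent of the gains.

## 4 Arbitrary Covariate Distributions

Regressors are often chosen before the population is known. Let $M=2$, and call a DGP *linear* if $Y=(\theta\cdot X,-\theta\cdot X)$ for some unit vector $\theta$, with no restriction on the law of $X$. Define the minimax regret

$$R(n,K):=\inf_{\dim\hat\Phi\le n}\ \sup_{f\text{ linear}}\ \big[\overline U(f)-G_\Gamma(f)\big],$$

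where $\Gamma$ is augmented OLS on $\hat\Phi$.

Let $E_d$ be the error of best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree at most $d$. Bernstein (1914) showed that $\beta:=\lim_d dE_d$ exists. Its value is $0.28016\ldots$ (Varga and Carpenter 1985).

**Theorem 3 (Minimax Regret Is Governed by Bernstein's Constant).** *If $n$ is moderate, then*

$$R(n,K)\sim\frac{\pi\beta}{\log n}.$$

*The regressors of Proposition 2 attain this asymptotic regret.*

Intuitively, a policy of bandwidth $\lambda$ needs a distance of order $1/\lambda$ to switch actions, and the population may be concentrated that close to the cutoff.

The upper bound extends to any model with $K$ linear parameters, on any covariate space.

**Corollary 2 (Any Linear Model Can Be Explained).** *Let $M=2$ and let $n$ be moderate. Fix a covariate process $X$ and a $K$-dimensional subspace of $L^2$ spanned by bounded functions of $X$. There is an affine explainer of size at most $n$ such that, whenever $\tau:=\frac12\mathbb E[Y_1-Y_2\mid X]$ lies in this subspace,*

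$$\overline U(X,Y)-G_\Gamma(X,Y)\le(\pi\beta+o(1))\,\frac{\sqrt K}{\log n}\,\|\tau\|_{L^2}.$$

*The $o(1)$ term depends only on $n$ and $K$.*

## 5 Discussion

Table I collects the results for Example 1.

| Explanation | Size needed for half the gains |
|---|---|
| Correctly specified linear regression | Fails for large $K$ |
| Subgroup means | At least $e^{K/8}$ |
| Full polynomial regression | $e^{\Omega(\sqrt K\log K)}$ |
| Regression on random polynomials | $e^{(0.690\ldots+o(1))\sqrt K}$ |
| Best affine explainer | $e^{(0.690\ldots+o(1))\sqrt K}$ |

*Table I: The length of an explanation of a linear treatment effect.*

Regressors that add nothing to fit can thus account for almost all of a regression's value to the DM. She needs their span to contain good policies, and a policy must be a probability at every covariate value.

The lower bounds rely on two assumptions: the report is affine, and, as in YYZ, nothing restricts the residual. Suppose the DM knew the covariate distribution and were also told that the mean squared residual is $s^2$. By Cauchy–Schwarz, every policy would then earn at least its fitted payoff minus $s$. In Example 1 she would learn that $s=0$ and attain the first best. There, one quadratic statistic does more than $e^{o(K)}$ affine ones.

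## 6 Related Literature

The framework and identity (1) are due to YYZ, and Lemma 1 adapts the perturbation argument of their Proposition 7. Their Theorem 4 proves convergence for polynomial regressors without a rate. They remark that rates depend on how well the identified policies approximate the first best. We optimize over those classes of policies.

The closest mathematical work concerns learning halfspaces with fixed features. Shalev-Shwartz, Shamir and Sridharan (2011) use tensor powers to approximate sigmoids of slope $L$ to accuracy $\varepsilon$, with squared norm $\exp(O(L\log(L/\varepsilon)))$. Daniely, Linial and Shalev-Shwartz (2014) prove lower bounds for arbitrary feature spaces by averaging over rotations and expanding in Legendre polynomials, with polynomial losses in $\log n$. Razborov (2003) combines symmetrization with the trace norm to bound quantum communication. Random projection as a way to turn a norm bound into a rank bound is used by Lee and Shraibman (2009), and for inner-product kernels by Budzinskiy (2024). Deriving derivative bounds from coefficient bounds by complex analysis follows Borwein and Erdélyi (1997).

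We use all of these ideas, and together they already suggest an exponent of order $\sqrt K$ up to logarithms. What is new, to our knowledge, is the exact description of the limiting policies, with the constant $2/\pi$ for any number of indices, and the sharp values that follow. The one-dimensional extremal problems at which we arrive are of classical type (Bernstein 1914; Vaaler 1985).

Mean-square approximation behaves differently. Polynomials of bounded degree approximate a cutoff rule to any fixed mean-square accuracy (Kalai, Klivans, Mansour and Servedio 2008), so polynomially many features suffice. Those approximants leave $[0,1]$, and Corollary 1 shows that this cannot be repaired at polynomial cost.

## 7 Conclusion

An affine explanation of size $n$ supports targeting at a resolution of order $1/\log n$, and random polynomial regressors achieve the best possible constant. Our results are asymptotic, and the construction has polynomial overheads that matter at realistic $K$. We have not determined whether Theorem 1 holds with the same constant for other covariate distributions, such as those with independent coordinates.

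## Proofs

We use the following standard facts.

- The class $\mathcal B_\sigma$ is compact under locally uniform convergence (Montel's theorem). Its members are $\sigma$-Lipschitz on $\mathbb R^m$ (Bernstein's inequality).
- A coordinate $\eta$ of a uniform unit vector in $\mathbb R^d$ satisfies $\mathbb Ee^{s\eta}\le e^{s^2/(2d)}$.
- The radius $|X^\circ|$ is independent of $\xi$ and has mean $K/(K+1)$.

**Proof of Lemma 1** For bounded Borel $w:\mathcal X\to\mathbb R$, let $L_aw:=\Gamma(X,w(X)e_a)-\Gamma(X,0)$. Let $V_a$ consist of those $v\in L^\infty(\nu)$ with $\int vw\,d\nu=0$ for all $w\in\ker L_a$. Distinct elements of $V_a$ define distinct functionals on the quotient by $\ker L_a$, so $\dim V_a\le Mn$.

If $p_a\notin V_a$, some $w\in\ker L_a$ has $\int p_aw\,d\nu\ne0$. Adding multiples of $w(X)e_a$ to $Y$ preserves the explanation and makes the payoff of $p$ arbitrarily low. ∎

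**Lemma 2.** *Let $d\ge3$ and $N\ge2$ satisfy $r_0:=1-2\sqrt{\log N/(d-1)}>0$. Let $\theta,\xi$ be independent uniform unit vectors in $\mathbb R^d$. Let $Q(\theta,\xi)\in[-1,1]$ be a measurable kernel of rank at most $N$, and put $\bar Q(t):=\mathbb E[Q\mid\theta\cdot\xi=t]$. There is a holomorphic function $b$ on $\{|t|<r_0\}$, real on the real axis, such that $|\bar Q-b|\le2/\sqrt N$ almost everywhere on $(-r_0,r_0)$ and*

$$|b(t)|\le\Big(1+\frac2{\sqrt N}\Big)\exp\Big(\frac2\pi\log N\cdot\big|\operatorname{Im}\operatorname{artanh}(t/r_0)\big|\Big).\tag{2}$$

*Proof.* As an operator on $L^2$ of the sphere, $Q$ has Hilbert–Schmidt norm at most $1$, and hence trace norm at most $\sqrt N$. Let $\Pi_k$ project onto the spherical harmonics of degree $k$, and put $c_k:=\operatorname{tr}(Q\Pi_k)$. Every signed sum of the $\Pi_k$ is a contraction, so $\sum_k|c_k|\le\sqrt N$.

We recall three facts from Müller (1966). The kernel of $\Pi_k$ is $d_kP_k(\theta\cdot\xi)$, where $d_k=\operatorname{rank}\Pi_k$ and $P_k$ is the Legendre polynomial in dimension $d$ with $P_k(1)=1$. The $P_k$ are an orthogonal basis for the law of $\theta\cdot\xi$, with squared norms $1/d_k$. Finally,

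$$P_k(t)=\mathbb E\big(t+i\eta\sqrt{1-t^2}\big)^k,$$

where $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

It follows that $c_k=d_k\mathbb E[\bar QP_k]$ and $\bar Q=\sum_kc_kP_k$. Put $C(w):=\sum_kc_kw^k$, which is bounded by $\sqrt N$ on the closed unit disk. Then $\bar Q(t)=\mathbb E\,C(t+i\eta\sqrt{1-t^2})$ almost everywhere. With $\delta:=\sqrt{2\log N/(d-1)}$, define

$$b(t):=\mathbb E\big[C\big(t+i\eta\sqrt{1-t^2}\big)\mathbf 1\{|\eta|\le\delta\}\big].$$

For complex $|t|<r_0$, the argument of $C$ has modulus below $r_0+\sqrt2\,\delta=1$. So $b$ is holomorphic and bounded by $\sqrt N$. It is real for real $t$ because $\eta$ is symmetric. Since $\mathbb P(|\eta|>\delta)\le2/N$, we have $|\bar Q-b|\le2/\sqrt N$ almost everywhere on $(-r_0,r_0)$.

Thus $w\mapsto b(r_0\tanh w)$ is bounded by $\sqrt N$ on the strip $|\operatorname{Im}w|<\pi/4$, and by $1+2/\sqrt N$ on the real axis. The three-lines theorem, applied to each half of the strip, gives (2). ∎

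Suppose that $n$ is moderate, $d\sim K$ and $\log N\sim\log n$. Then $r_0\to1$, and the right side of (2) at $t=z/\lambda$ tends to $e^{|\operatorname{Im}z|}$ locally uniformly. Montel's theorem gives the following.

> **(∗)** Every subsequence has a further subsequence along which $b(z/\lambda)$ converges locally uniformly on $\mathbb C$ to some $g\in\mathcal B_1$, and $\bar Q(z/\lambda)\to g(z)$ for almost every real $z$.

**Proof of Proposition 1** Let $g$ be a limit point, and pass to a subsequence converging to it. Clearly $g$ takes values in $\Delta(A)$ almost everywhere.

Fix an action $a$, and let $Q(\Theta,\xi):=\mathbb E[p^\Theta_a(X^\circ)\mid\Theta,\xi]$. By Lemma 1, the finitely many functions $Q(\Theta,\cdot)$ span a space of dimension at most $N:=Mn$, once they are set to zero on a null set.

Write $\Theta=(\theta,\Theta')$ and $\Theta^\top\xi=(t_1,t')$, and condition on $(\Theta',t')$. Then

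$$\xi=\Theta't'+\sqrt{1-|t'|^2}\,\xi',\qquad t_1=\sqrt{1-|t'|^2}\;\theta\cdot\xi',$$

where $\theta$ and $\xi'$ are independent uniform unit vectors in the orthogonal complement of $\Theta'$. Apply Lemma 2, with $d=K-m+1$, to $Q$ as a kernel in $(\theta,\xi')$. Its conclusions survive averaging over $\Theta'$.

Now set $t'=z'/\lambda$ with $z'$ fixed, so that $\sqrt{1-|t'|^2}\to1$. For almost every $z'$, the argument for (∗) applies to the functions $z_1\mapsto\bar p_{K,a}(z_1/\lambda,z'/\lambda)$. Every subsequence of them therefore has a further subsequence converging almost everywhere to a univariate element of $\mathcal B_1$.

Let $\psi$ be a Schwartz function on $\mathbb R^m$ whose Fourier transform has compact support in $\{|\omega_1|>1\}$. Each section $\psi(\cdot,z')$ annihilates the univariate class $\mathcal B_1$. Hence $\int\bar p_{K,a}(z/\lambda)\psi(z)\,dz_1\to0$ for almost every $z'$, and dominated convergence gives $\int g_a\psi=0$.

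So the Fourier transform of $g_a$ is supported in $\{|\omega_1|\le1\}$. Replacing $\Theta$ by $\Theta O$ for a fixed orthogonal matrix $O$ gives the same conclusion in every direction. These slabs intersect in the unit ball. ∎

**Lemma 3.** *For integers $k,J\ge1$, there is a space $H_k$ of real polynomials with $\dim H_k\le J$ and the following property. For every $\theta\in\mathbb C^K$ with $|\theta|\le1$, the function $(\theta\cdot x)^k$ is within $16\sqrt{K\log(3k)/J}$ of $H_k+iH_k$ in the uniform norm on $\mathcal X$.*

*Proof.* Put $\varepsilon:=8\sqrt{K\log(3k)/J}$. We may assume $\varepsilon<1$. Let $\gamma_1,\dots,\gamma_J$ be independent standard Gaussian vectors in $(\mathbb R^K)^{\otimes k}$, and let $H_k$ be spanned by the polynomials $v_j(x):=\gamma_j\cdot x^{\otimes k}$. Define

$$e(\theta,x):=\frac1J\sum_jv_j(\theta)v_j(x)-(\theta\cdot x)^k.$$

Multiplying $\theta$ by a phase shows that $\sup|e|=\sup|\operatorname{Re}e|$.

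At a fixed pair $(\theta,x)$, $\operatorname{Re}e$ has the form $\frac1J\sum_j(\gamma_j\cdot s)(\gamma_j\cdot s')-s\cdot s'$, with real vectors $s,s'$ of norm at most $1$. Polarization and the bound $\mathbb P(|\chi^2_J/J-1|>\varepsilon)\le2e^{-J\varepsilon^2/8}$ give

$$\mathbb P(|\operatorname{Re}e|>\varepsilon)\le4(3k)^{-8K}.$$

Take $1/(4k^2)$-nets of the unit balls of $\mathbb C^K$ and $\mathbb R^K$, with at most $(3k)^{6K}$ pairs in all. With probability at least $1-4(3k)^{-2K}>0$, we have $|\operatorname{Re}e|\le\varepsilon$ at every pair.

A real polynomial $P$ of degree at most $k$ satisfies $|\nabla P|\le k^2\sup|P|$ on a Euclidean unit ball (Kellogg 1928). Applying this in each argument gives $\sup|e|\le\varepsilon+\frac12\sup|e|$. ∎

**Lemma 4.** *On the open unit ball of $\mathbb C^m$, $|\operatorname{Im}h|\le\pi/4$.*

*Proof.* By continuity, assume $t\cdot t\ne0$. Write $t\cdot t=w^2$ with $w=\rho e^{i\varphi}$ and $0<\rho<1$. Then $e^{-i\varphi}t=t_1+it_2$ for orthogonal real vectors with $|t_1|^2-|t_2|^2=\rho^2$. Since $|t|<1$, we have $|t_2|^2\le(1-\rho^2)/2$.

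Let $\operatorname{artanh}w=s+iv$, so that $|v|<\pi/4$. Then $h(t)=(s+iv)(t_1+it_2)/\rho$, and

$$|\operatorname{Im}h(t)|^2=\frac{v^2|t_1|^2+s^2|t_2|^2}{\rho^2}\le v^2+(s^2+v^2)\frac{1-\rho^2}{2\rho^2}.$$

From $\rho=|\tanh(s+iv)|$ we get

$$\frac{1-\rho^2}{\rho^2}=\frac{\cos2v}{\sinh^2s+\sin^2v}.$$

Moreover, $s^2+v^2\le(v/\sin v)^2(\sinh^2s+\sin^2v)$, where $v/\sin v:=1$ at $v=0$. Therefore

$$|\operatorname{Im}h(t)|^2\le\Big(\frac v{\sin v}\Big)^2\Big(\sin^2v+\frac{\cos2v}2\Big)=\frac12\Big(\frac v{\sin v}\Big)^2\le\frac{\pi^2}{16}.\qquad∎$$

**Proof of Proposition 2** Let $D:=\lceil\lambda^2\rceil$ and $J:=\lfloor(n-K-1)/D\rfloor$. Let $\hat\Phi_K$ be spanned by the affine functions and $H_1,\dots,H_D$. For large $K$ we have $D\le K^2$, and the error in Lemma 3 is at most $K^2/\sqrt n$ for every $k\le D$.

Fix $a$ and put $\phi(t):=g_a(\ell h(t))$. By Lemma 4, $|\phi|\le\Lambda:=e^{\pi\ell/4}$ on the complex unit ball. Expand $\phi=\sum_k\phi_k$ in homogeneous polynomials. These have real coefficients, and Cauchy's estimate gives $|\phi_k|\le\Lambda$ on the closed ball.

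Let $\zeta$ be uniform on the unit sphere of $\mathbb C^m$. Its monomials are orthogonal, with $\mathbb E|\zeta^\alpha|^2=(m-1)!\,\alpha!/(m-1+|\alpha|)!$. Hence

$$\phi_k(\Theta^\top x)=\binom{k+m-1}k\,\mathbb E\big[\phi_k(\zeta)\,(\Theta\bar\zeta\cdot x)^k\big].$$

Since $|\Theta\bar\zeta|=1$, Lemma 3 applies to each power on the right. Averaging and taking real parts, we find that $\phi_k(\Theta^\top x)$ is within $(k+1)^m\Lambda K^2/\sqrt n$ of $H_k$ for $1\le k\le D$.

The terms of $\phi(r\Theta^\top x)$ of degree above $D$ sum to at most $\Lambda\lambda r^D$ in absolute value, and $r^D\le e^{-\lambda}\le1/\sqrt n$. So $\phi(r\Theta^\top x)$ is within

$$\varepsilon:=\big((D+1)^{m+1}K^2+\lambda\big)\frac\Lambda{\sqrt n}=K^{O(1)}\exp\Big(-\frac\pi4\sqrt{\lambda\log K}\Big)$$

of some $v_a\in\hat\Phi_K$. Because $\lambda/\log K\to\infty$, we have $\varepsilon=o(1/K)$.

Replace $v_M$ by $1-\sum_{a<M}v_a$. Each $v_a$ is now within $M\varepsilon$ of its target. Then $p_a:=(v_a+M\varepsilon)/(1+M^2\varepsilon)$ defines a policy within $O(\varepsilon)$ of the target. ∎

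**Proof of Theorem 1 (Size Buys Bandwidth)** Put $\sigma:=2c/\pi=\lim\lambda/\sqrt K$.

*Upper bound.* Choose an explainer within $1/K$ of the supremum defining $W_y$. For each $\Theta$, some policy has a guarantee, and hence a payoff, of at least $W_y-2/K$ at $f_\Theta$. The map $\Theta\mapsto U(f_\Theta,p)$ is Lipschitz, uniformly in $p$. A fine finite net of frames therefore gives a selection with $U(f_\Theta,p^\Theta)\ge W_y-3/K$ for all $\Theta$.

Replacing $X^\circ$ by $\xi$ inside $y$ changes payoffs by $O(1/K)$, because $y$ is Lipschitz and $\mathbb E(1-|X^\circ|)=1/(K+1)$. Averaging over $\Theta$ and writing $T:=\Theta^\top\xi$, we obtain

$$W_y(n,K)\le\mathbb E\big[\bar p_K(T)\cdot y(\sqrt K\,T)\big]+O(1/K).\tag{3}$$

This inequality holds for every $n$.

The density of $\sqrt K\,T$ is proportional to $(1-|z|^2/K)_+^{(K-m-2)/2}$. It converges pointwise to the Gaussian density and is eventually dominated by a multiple of $e^{-|z|^2/4}$. So the expectation in (3) integrates $\bar p_K(z/\lambda)$ against weights that converge in $L^1$. By weak-∗ compactness and Proposition 1, each of its limit points equals $\mathbb E[g(\sigma Z)\cdot y(Z)]$ for some $g\in\mathcal P_1$. This is at most $\Psi_y(\sigma)$.

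*Lower bound.* Choose $g\in\mathcal P_1$ such that $g(\sigma\,\cdot)$ attains $\Psi_y(\sigma)$. By (1) and Proposition 2, augmented OLS on $\hat\Phi_K$ guarantees at $f_\Theta$ at least

$$\mathbb E\big[g(\ell h(r\Theta^\top X^\circ))\cdot y(\sqrt K\,\Theta^\top X^\circ)\big]-O(1/K).$$

This does not depend on $\Theta$. Since $\ell\sim\lambda$, $r\to1$ and $h(t)=t+O(|t|^3)$ near zero, the two arguments converge jointly in law to $(\sigma Z,Z)$. The integrands have bounded second moments, so the expectation converges to $\Psi_y(\sigma)$. ∎

**Proof of Corollary 1** The mean explainer gives the lower bound. For the upper bound, $W_y$ is nondecreasing in $n$, so Theorem 1 gives $\limsup W_y\le\Psi_y(\sigma)$ for every $\sigma>0$. Each $g\in\mathcal P_\sigma$ satisfies $|g_a(z)-g_a(0)|\le\sigma|z|$. Hence $\Psi_y(\sigma)\le\max_a\mathbb E[y_a(Z)]+O(\sigma)$. ∎

**Lemma 5.** *Let $m=1$, and write $\Delta_g(z):=|z|-zg(z)$ for real $z$. Then:*

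*(a) $\max_{g\in\mathcal B_\sigma}\mathbb E[Zg(Z)]=\sigma e^{-\sigma^2/2}$ for $0<\sigma\le4/5$.*

*(b) $\min_{g\in\mathcal B_1}\int_{\mathbb R}\Delta_g=2\pi^2/3$.*

*(c) $\min_{g\in\mathcal B_1}\sup_{\mathbb R}\Delta_g=2\beta$.*

*Proof.* (a) Let $\kappa(\omega):=\mathbb E[Z\sin\omega Z]=\omega e^{-\omega^2/2}$. The function $\sin\sigma z$ attains the stated value.

For the upper bound, let $z_j:=(j+\frac12)\pi/\sigma$ for $j\ge0$, and expand $\kappa(\omega)=\sum_jc_j\sin z_j\omega$ in this orthogonal basis of $L^2(0,\sigma)$. Integrating by parts four times, using $\kappa(0)=\kappa''(0)=\cos z_j\sigma=0$, gives

$$\frac\sigma2(-1)^jz_j^2c_j=\kappa'(\sigma)-\frac1{z_j^2}\Big(\kappa'''(\sigma)-(-1)^j\int_0^\sigma\kappa''''(\omega)\sin z_j\omega\,d\omega\Big).$$

On $[0,4/5]$ we have $\kappa'>1/4$, while $\kappa'''$ increases from $-3$ to a value below $1$. So the bracket is at most $5$ in absolute value. For $j\ge1$ we have $z_j^2>34$, and hence $(-1)^jc_j>0$. Also $c_0>0$, since its integrand is positive. As $c_j=O(j^{-2})$, the series converges uniformly, and evaluating it at $\sigma$ gives $\sum_j|c_j|=\kappa(\sigma)$.

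The identity

$$\mathbb E[Zg(Z)]=\tfrac12\sum_jc_j\big(g(z_j)-g(-z_j)\big)$$

now holds for $g(z)=e^{i\omega z}$ with $|\omega|\le\sigma$. By Fourier inversion, it holds for integrable $g\in\mathcal B_\sigma$. It extends to all of $\mathcal B_\sigma$ by applying it to $g((1-2\varepsilon)z)(\sin\varepsilon z/\varepsilon z)^2$ and letting $\varepsilon\downarrow0$. Thus $\mathbb E[Zg(Z)]\le\kappa(\sigma)$.

(b) After rescaling, the claim is that the minimum over $\mathcal B_{2\pi}$ is $1/6$. Let $g\in\mathcal B_{2\pi}$ have $\Delta_g$ integrable, and write $\hat\Delta_g(\omega):=\int\Delta_g(z)e^{-2\pi i\omega z}dz$.

The transform of $zg(z)$ is supported in $[-1,1]$. So for $|\omega|>1$, $\hat\Delta_g$ agrees with the transform of $|z|$, namely $-1/(2\pi^2\omega^2)$. By continuity this also holds at $\omega=\pm1$. The nonnegative periodic function $\sum_{j\in\mathbb Z}\Delta_g(z+j)$ therefore has an absolutely convergent Fourier series, whose value at zero is

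$$\sum_{k\in\mathbb Z}\hat\Delta_g(k)=\int\Delta_g-\frac16.$$

Hence $\int\Delta_g\ge1/6$.

For equality, we use the odd function from Vaaler (1985),

$$g(z):=\frac{\sin^2\pi z}{\pi^2}\Big(\sum_{j\in\mathbb Z}\frac{\operatorname{sgn}j}{(z-j)^2}+\frac2z\Big),$$

which is entire of exponential type $2\pi$. Since $\sum_j(z-j)^{-2}=\pi^2/\sin^2\pi z$, for $z>0$ we have

$$1-g(z)=\frac{\sin^2\pi z}{\pi^2}\Big(\frac1{z^2}+2\sum_{j\ge1}\frac1{(z+j)^2}-\frac2z\Big).$$

The bracket is twice the trapezoid-rule error for $\int_z^\infty s^{-2}ds$. It lies in $[0,z^{-2}]$ and is $O(z^{-3})$. So $g\in\mathcal B_{2\pi}$, and $\Delta_g$ is $O(z^{-2})$ and vanishes on $\mathbb Z$. Its periodization is continuous and vanishes at zero, which gives equality.

(c) We use Bernstein's theorem that $\beta$ is also the least uniform error on $\mathbb R$ in approximating $|z|$ by entire functions of exponential type at most $1$ (see Lubinsky 2007). If $0\le\Delta_g\le E$, then $zg(z)+E/2$ has error at most $E/2$. So $E\ge2\beta$.

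Conversely, let $d=2j$, and let $q(t^2)$ be the best approximant to $|t|$ of degree $d$. By Chebyshev's alternation theorem, $\sqrt s-q(s)$ equals $\pm E_d$ at $j+2$ points of $[0,1]$. Its $(j+1)$st derivative never vanishes, so it has at most $j$ interior critical points. Hence $0$ is one of those $j+2$ points. The error is increasing near $0$, so $q(0)=E_d$.

The odd polynomial $P(t):=(q(t^2)-E_d)/t$ thus satisfies

$$0\le|t|-tP(t)\le2E_d\quad\text{on }[-1,1].$$

Suppose $L:=\max_{[-1,1]}|P|>1$. The left inequality forces $P(t_0)=-L$ at some $t_0>0$, and the right one gives $t_0<E_d$. Bernstein's inequality for $P(\sin\cdot)$ then yields $L\le Ld\arcsin E_d$. This fails for large $d$, because $\beta<1$.

So $z\mapsto P(\sin(z/d))$ lies in $\mathcal B_1$ for large $d$. Any limit point $g$ of these functions has $\Delta_g\le2\beta$. ∎

In the remaining proofs $M=2$, and we describe a policy by $u:=p_1-p_2\in[-1,1]$. Put $s(t):=\ell\operatorname{artanh}(rt)$. By Proposition 2, for each $g\in\mathcal B_1$ and unit vector $\theta$, some $u\in\hat\Phi_K$ with $|u|\le1$ is uniformly within $2/K$ of $g(s(\theta\cdot x))$. Since $s$ is odd and $s'\ge r\ell$,

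$$|t|-t\,g(s(t))\le\frac{\Delta_g(s(t))}{r\ell}\quad\text{for }|t|\le1.\tag{4}$$

**Proof of Theorem 2 (The Price of Targeting)** Let $T:=\theta\cdot\xi$ and $T':=\theta\cdot X^\circ$. Both have mean absolute value asymptotic to $\sqrt{2/(\pi K)}$. Part (ii) follows from Theorem 1 and Lemma 5(a), with $\sigma=2c/\pi$.

For the other parts, let $\bar u:=\bar p_{K,1}-\bar p_{K,2}$ for the selection in (3). For every $g\in\mathcal B_1$,

$$\frac{\mathbb E[T'g(s(T'))]}{\mathbb E|T'|}-\frac2K\ \le\ S(n,K)\ \le\ \frac{\mathbb E[T\bar u(T)]}{\mathbb E|T|}+O(1/K).$$

Lemma 2 and (∗) apply to $\bar u$ with $d=K$ and $N=4n$.

(i) By (∗) and Bernstein's inequality, $|b'|\le(1+o(1))\lambda$ on $[-1/\lambda,1/\lambda]$. So on this interval the odd part of $\bar u$ is bounded in absolute value by $(1+o(1))\lambda|t|+n^{-1/2}$. The same bound is trivial elsewhere. Since $\mathbb ET^2=1/K$,

$$S(n,K)\le(1+o(1))\sqrt{\frac\pi2}\,\frac\lambda{\sqrt K}.$$

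For the reverse inequality, take $g=\sin$. Because $\lambda/\sqrt K\to0$, the ratio $\sin s(T')/(\lambda T')$ tends to $1$ in probability. It is bounded by $2$ in absolute value, and $KT'^2$ is uniformly integrable with mean tending to $1$. Hence $\mathbb E[T'\sin s(T')]\sim\lambda/K$, which matches.

(iii) The densities of $T$ and $T'$, divided by $\mathbb E|T|$ and $\mathbb E|T'|$ respectively, are

$$\frac{K-1}2(1-t^2)^{(K-3)/2}\quad\text{and}\quad\frac{K+1}2(1-t^2)^{(K-1)/2}.$$

Therefore

$$1-S(n,K)\ge\frac{K-1}{2\lambda^2}\int_{-\lambda}^\lambda\big(|z|-z\bar u(z/\lambda)\big)\Big(1-\frac{z^2}{\lambda^2}\Big)^{(K-3)/2}dz-O(1/K).$$

The integrand is nonnegative, and its last factor tends to $1$ because $K/\lambda^2\to0$. By (∗), Fatou's lemma and Lemma 5(b), the integral has lower limit at least $2\pi^2/3$.

Conversely, take the minimizer $g$ from Lemma 5(b). Inequality (4) and the substitution $z=s(t)$ give

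$$1-S(n,K)\le\frac{K+1}{2(r\ell)^2}\cdot\frac{2\pi^2}3+\frac2K.$$

Since $\lambda=o(K)$, the $O(1/K)$ terms are negligible. So $1-S(n,K)\sim\pi^2K/(3\lambda^2)$, as claimed. ∎

**Proof of Proposition 3** We drop the common factor $\sqrt K$ from payoffs.

(i) An affine $u$ with $|u|\le1$ on $\mathcal X$ has gradient of norm at most $1$. So the best payoff is $\mathbb ET'^2=1/(K+2)$. Divide by $\mathbb E|T'|$.

(ii) Given $T'=t$, we have $X^\circ=t\theta+\sqrt{1-t^2}\,X'$, with $X'$ uniform on the unit ball of $\theta^\perp$. By the symmetry of $X'$, $\mathbb E[u(X^\circ)\mid T'=t]$ is a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$. By Bernstein's inequality, its odd part is at most $d\arcsin|t|\le\pi d|t|/2$ in absolute value. So the share is $O(d/\sqrt K)$. The number of regressors, $\binom{K+d}d$, increases in $d$ and is at least $(K/d)^d$, which gives the second claim.

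(iii) By the proof of Lemma 1, a policy with a finite guarantee is almost everywhere constant on each cell $C_j$. Its payoff is at most $\sum_j|\theta\cdot\mu_j|$, where $\mu_j:=\mathbb E[X^\circ\mathbf 1\{X^\circ\in C_j\}]$. The average of this bound over $\theta$ is $\mathbb E|T|\sum_j|\mu_j|$. If $v_j$ is a unit vector in the direction of $\mu_j$, then

$$\sum_j|\mu_j|\le\mathbb E\max_jv_j\cdot X^\circ\le\mathbb E|X^\circ|\sqrt{2\log n/K},$$

by the sub-Gaussian maximal inequality. The first best is $\mathbb E|T|\,\mathbb E|X^\circ|$. ∎

**Proof of Theorem 3 (Minimax Regret Is Governed by Bernstein's Constant)**

*Upper bound.* Take the minimizer $g$ from Lemma 5(c). By (4), each unit vector $\theta$ has a policy $u_\theta\in\hat\Phi_K$ such that, for all $x\in\mathcal X$,

$$|\theta\cdot x|-u_\theta(x)\,\theta\cdot x\le\frac{2\beta}{r\ell}+\frac2K=\frac{\pi\beta+o(1)}{\log n}.\tag{5}$$

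Integrate against the law of $X$ and apply (1).

*Lower bound.* Let $\hat\Phi$ have dimension at most $n$ and worst-case regret $R_K$. The set $\mathcal U:=\{u\in\hat\Phi:|u|\le1\}$ is compact and convex. By (1),

$$\min_{u\in\mathcal U}\int\big(|\theta\cdot x|-u(x)\,\theta\cdot x\big)\,d\nu\le R_K$$

whenever $\nu$ is the law of a continuous onto covariate process.

Such laws are weakly dense in $\Delta(\mathcal X)$. Indeed, a process can rest at finitely many given points for prescribed lengths of time, and use an arbitrarily short remainder to connect them and cover $\mathcal X$. The left side is weakly continuous in $\nu$, so the inequality holds for all $\nu\in\Delta(\mathcal X)$.

By the minimax theorem, each $\theta$ has some $u_\theta\in\mathcal U$ with $|\theta\cdot x|-u_\theta(x)\,\theta\cdot x\le R_K$ for all $x$. At an additional cost of $1/K$, we may take $\theta\mapsto u_\theta$ to be Borel with finitely many values.

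The kernel $Q(\theta,\xi):=u_\theta(\xi)$ has rank at most $n$, and $|t|-t\bar Q(t)\le R_K+1/K$ almost everywhere. Put $t=z/\lambda$ and apply (∗) along a subsequence attaining $\liminf\lambda R_K$. This yields $g\in\mathcal B_1$ with $\sup\Delta_g\le\liminf\lambda R_K$. By Lemma 5(c), $\liminf\lambda R_K\ge2\beta$. ∎

**Proof of Corollary 2** Let $w(X)=(w_1(X),\dots,w_K(X))$ be an orthonormal basis of the subspace, and put $\hat w:=w/|w|$, with $0/0:=0$. Let the explainer report $\mathbb E[Y\,v(\hat w(X))]$ for each $v$ in a basis of $\hat\Phi_K$. This determines the payoff of every policy $u_\theta\circ\hat w$.

Write $\tau=\|\tau\|_{L^2}\,\theta\cdot w(X)$ with $|\theta|=1$. By (5), the regret of $u_\theta\circ\hat w$ is at most

$$\|\tau\|_{L^2}\ \mathbb E|w(X)|\ \frac{\pi\beta+o(1)}{\log n}.$$

Finally, $\mathbb E|w(X)|\le\sqrt K$. ∎
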